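# Polynomial-time Predictions for Gaussian Kernels with an Unknown Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression with the kernel $\exp(-\frac12(x-x')^\top A(x-x'))$ on $\mathbb R^n$ when the rank, length scales and orientation of $A$ are all unknown. The patterns are Gaussian and the target is drawn from the corresponding Gaussian process. We give a polynomial-time algorithm which, for every $A$, predicts within $\epsilon$ of an oracle that knows $A$ and has $m$ examples. It uses $m\cdot\mathrm{poly}(n,\ln m,1/\epsilon)$ examples. We then show that a polynomial factor is necessary unless worst-case lattice problems have efficient quantum algorithms. Already for rank one, there are models in which the Bayes predictor is nearly perfect, while no polynomial-time algorithm with almost $\sqrt n$ times as many examples improves on predicting zero. Thus the computational price of an unknown metric is a factor $n^{\Theta(1)}$ in the number of examples.

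## 1 Introduction

We determine, up to the value of an exponent, what it costs to learn the metric of a Gaussian kernel in polynomial time. For a positive semidefinite $n\times n$ matrix $A$, let
$$k_A(x,x')=\exp\left(-\tfrac12(x-x')^\top A(x-x')\right).$$
A target $f$ is drawn once from the centered Gaussian process with covariance $k_A$. Trial $t=1,\dots,\ell$ supplies an independent pattern $x_t\sim N(0,I)$ and an outcome $y_t=f(x_t)+\sigma\xi_t$, where the $\xi_t$ are independent standard normals. The *risk* of a predictor $h$ is $\mathbb E(h(x)-f(x))^2$ on a fresh pattern. Predicting zero has risk $1$.

Our comparator is an oracle that knows $A$, chooses its own $m$ patterns, and predicts with the posterior mean. We write $\mathcal R_A(m)$ for its least possible risk. No learner with $m$ examples does better, including a Bayesian with any prior on $A$.

Herbster's K-LMS-NET [12] runs one kernel LMS unit for each value of a scalar kernel parameter and combines the units in polynomial time. He observed that Gaussian process regression often has hundreds of such parameters, and that no applicable polynomial-time guarantee was known for the samplers used to integrate over them. A full metric [23] has $n(n+1)/2$ parameters, so a grid of units is exponentially large.

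We have two results. Theorem 1 gives a polynomial-time algorithm with
$$\text{risk}\le \mathcal R_A(m)+\epsilon\qquad\text{after}\qquad \ell=m\cdot\mathrm{poly}(n,\ln m,1/\epsilon)\text{ trials}.$$
The *overhead* $\ell/m$ does not depend on $A$ or $\sigma$. Theorem 3 shows, under a standard lattice assumption, that no polynomial-time algorithm has overhead $n^{1/2-\Omega(1)}$, even against a Bayesian who does not know $A$. In particular, neither MCMC nor any other method can approximate the hierarchical posterior mean in polynomial time, even on data drawn from the model.

### 1.1 Related Work

The bounds of [12] hold for all data sequences and concern one parameter. Ours concern a full matrix and hold in expectation under a model. Corollary 2 shows that the usual additive regret bounds are not attainable efficiently for a full matrix.

Gaussian process priors with an unknown projection have consistency and contraction guarantees [22, 17], but these do not bound the running time. Hyper-kernel ridge regression [14] has statistical guarantees at a global minimizer and optimization guarantees for critical points. Recursive feature machines [19] learn a metric from gradient outer products; a subspace recovery guarantee appears in [24]. Algorithms for multi-index models [5, 6, 8] are efficient for a bounded number of directions and a link of bounded complexity. Theorem 1 bounds neither quantity, and compares with the oracle for each individual $A$.

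Song, Zadik and Bruna [21] derived hardness of learning a periodic neuron from continuous LWE [2]. That target has no usable low frequencies. A Gaussian process does have them, which is why Theorem 1 is possible and why Theorem 3 needs a different reduction. Gaps for fixed links at high noise are studied in [7].

Several of our tools have antecedents. Shrinking an elliptical window along estimated directions is the structure-adaptive method of [13]; see also [15]. Tensor scaling by geodesic descent is from [3], and its use for covariance estimation is analysed in [10]. Our change of measure resembles the max-information argument of [9], and Lemma 2 is a variant of the learning-curve bound of [18]. The lower bound uses the idea of lossy inputs from leakage-resilient cryptography [16, 11].

### 1.2 Preliminaries

We write $|u|_A=(u^\top Au)^{1/2}$, and $\varphi_G$ for the density of $N(0,G^{-1})$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(N(0,I))$, and $\|\cdot\|_A$ is the norm of the Hilbert space of $k_A$. For a multilinear form $J$ and a matrix $S$, the array of values of $J$ on tuples of columns of $S$ is $J[S]$. Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$. As in [12], the upper bound counts operations on real numbers; we also allow Gaussian sampling and eigendecomposition. The lower bound concerns ordinary algorithms reading polynomially many bits.

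The algorithm uses an even integer $j$ and the parameters
$$L=(2n\ln(3m)/\epsilon)^{c_0},\qquad \eta=L^{-c_1},\qquad \beta=L^{-8},\qquad T=\lceil mL^{c_2}\rceil .$$
The absolute constants $j,c_1,c_2,c_0$ are chosen sufficiently large, in that order. The letter $C$ denotes constants depending only on $j$. Thus $c_1$ exceeds every $C$, and $L$ exceeds any fixed power of $2n\ln(3m)/\epsilon$ that arises. For $1\le r\le n$, put
$$\delta=\begin{cases}r^{-4}\ln L&\text{if } r^6<\ln L,\\ r^{-4}&\text{otherwise,}\end{cases}\qquad \nu=10^5r^2,\qquad K=\left\lceil\frac{\ln(m^2L)}{\ln(1.2L^{1/r})}\right\rceil .$$

**Lemma 1.** *Let $P\succeq0$ have at most $r$ eigenvalues above $z$. If $G\succeq I$ and $0\preceq P'\preceq e^sP+aG$, with $s,a,z\ge0$, then for $b>0$,*
$$\det(P'+bG)\le \exp\big(rs+n(a+e^sz)/b\big)\det(P+bG).$$

*Proof.* At most $r$ eigenvalues $p$ of $G^{-1}P$ exceed $z$. The ratio $(e^sp+a+b)/(p+b)$ is at most $e^s(1+a/b)$ for these, and at most $1+(a+e^sz)/b$ for the others. □

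## 2 The METRIC-LMS-NET Algorithm

**Theorem 1.** *There are an absolute constant $c$ and a randomized algorithm with the following property. Given $n,m\ge1$, $\sigma\ge0$, $\epsilon\in(0,1)$ and*
$$\ell=\left\lceil m\,(2n\ln(3m)/\epsilon)^c\right\rceil$$
*examples, it runs in time polynomial in $\ell$ and, for every $A\succeq0$, returns a predictor $h$ with*
$$\mathbb E\|h-f\|^2\le\mathcal R_A(m)+\epsilon .$$

> **Algorithm 1: METRIC-LMS-NET**
>
> **Data:** three batches of $T$ examples. If $1+\sigma^2>m/\epsilon$, return $0$.
>
> **Candidates (batch 1).** Start a list with $(\eta+\beta)I$. For each $r=1,\dots,n$, let $V$ be the span of $r$ standard Gaussian vectors, and make $\lceil(mL)^{c_1}\rceil$ independent *runs*:
>
> 1. Set $G=I$.
> 2. Repeat $K$ times: draw $\omega_1,\dots,\omega_\nu$ independently from $N(0,\mathrm{EST}(G,V)+\beta G)$, and set $G=I+3L^{1/r}\nu^{-1}\sum_i\omega_i\omega_i^\top$.
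> 3. Let $\hat M=\mathrm{EST}(G,V)$. If $r\le\ln L$, set $\hat A=7\hat M$. Otherwise set $\hat A=\hat M(I-2G^{-1}\hat M)^{-1}$, discarding the run unless $2\hat M\prec G$.
> 4. Add $\hat A+\beta I$ to the list.
>
> **First layer (batch 2).** For each listed $B$, start at $h_1=0$ and update $h_{t+1}=h_t+\theta(y_t-h_t(x_t))k_B(x_t,\cdot)$, where $\theta=\epsilon/(2+2\sigma^2)$. Let $h_B$ be $T^{-1}\sum_{t\le T}h_t$ clipped to $[-1/\epsilon,1/\epsilon]$.
>
> **Second layer (batch 3).** Among $0$ and the $h_B$, return the function of least square loss.

The subroutine EST is given in Sect. 3.2. We have not optimized the constants, and the exponents are large.

The first step of the analysis identifies the part of $f$ which the oracle can learn. Let $\lambda_i$ be the eigenvalues of $k_A$ on $L^2(N(0,I))$, so that $\sum_i\lambda_i=1$. Put
$$\tau=\epsilon(1+\sigma^2)/m,\qquad \mathcal T=\sum_{\lambda_i<\tau}\lambda_i .$$

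**Lemma 2.** *We have $\mathcal T\le\mathcal R_A(m)+\epsilon$. If $\mathcal T\le1-\epsilon$, then*
$$\det(I+4A)^{1/2}\le 1/(\epsilon\tau).\tag{1}$$

**Definition 1.** *A matrix $B$* covers *$A$ if $B\succeq A+\beta I$ and $\det B\le L^{c_1}\det(A+\beta I)$.*

**Lemma 3.** *Let $B$ be a random matrix determined before batch 2, possibly depending on $f$. Then*
$$\mathbb E\big[\|h_B-f\|^2\,1\{B\text{ covers }A\}\big]\le\mathcal T+C\epsilon .$$

**Lemma 4.** *Let a list of at most $Q$ functions, each bounded by $b\ge1$, be determined before $T'$ fresh examples. The member $\hat h$ of least square loss on these examples satisfies*
$$\mathbb E\|\hat h-f\|^2\le\mathbb E\min_h\|h-f\|^2+Cb(b+\sigma)\sqrt{\ln(2Q)/T'}.$$

These lemmas reduce Theorem 1 to listing one covering matrix, which is done in Sect. 3. Proofs not given in the text are in Appendix A.

### 2.1 Applications to Specific Metrics

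**Corollary 1.** *Given $D\ge\det(I+4A^{1/2})$, risk $\epsilon$ is attainable with time and examples polynomial in $D$, $n$, $1+\sigma^2$ and $1/\epsilon$.*

Thus $f$ is learnable in time $\mathrm{poly}(n,1+\sigma^2,1/\epsilon)$, with unknown eigenvectors, in each of these cases:

- $A$ has constant rank and polynomially large eigenvalues.
- $A$ has rank $O(\ln n)$ and bounded eigenvalues.
- $A$ has full rank and its $i$th eigenvalue is $O(i^{-2})$.

## 3 Computing a Covering Metric

The method rests on three ideas. First, smoothing $f$ with a Gaussian window gives another Gaussian process, whose derivatives can be measured with only polynomial overhead. Second, a derivative tensor of high constant order has many more random entries than the metric has parameters, so one sample path suffices to estimate the smoothed metric. Third, the window can be narrowed until it no longer hides the short length scales of $A$. Randomizing this step lets us analyse windows that are independent of $f$.

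Throughout this section we assume (1), and $r$ is the number of eigenvalues of $A$ above $\eta$. If $r=0$, the initial candidate covers $A$. We therefore assume $r\ge1$.

### 3.1 Smoothing with a Window

The spectral measure of $f$ is $N(0,A)$. Convolution with $\varphi_G$ multiplies it by $e^{-\xi^\top G^{-1}\xi}$. Hence $f*\varphi_G$ has covariance $v\,k_M$, where
$$v=\det(I+2G^{-1}A)^{-1/2},\qquad M=M_G=A(I+2G^{-1}A)^{-1}.$$
Equivalently,
$$|u|_M^2=\min_{a+b=u}\left(|a|_A^2+\tfrac12|b|_G^2\right).\tag{2}$$
So $M\preceq A$, $M\preceq G/2$, and $M$ increases with $G$. Given $f$, an unbiased estimate of $J_l=\nabla^l(f*\varphi_G)(0)$ is
$$\hat J_l=\frac1T\sum_{t=1}^Ty_t\frac{(\nabla^l\varphi_G)(-x_t)}{\varphi_I(x_t)}.$$

**Definition 2.** *A window $G$ is* admissible *if $I\preceq G\preceq(1+1/n)I+4L^{1/r}A$.*

**Lemma 5.** *If $G$ is admissible, then $G\preceq CL(I+M)$ and*
$$\mathbb E\big\|(\hat J_l-J_l)[G^{-1/2}]\big\|_F^2\le vLm/T\qquad(l=j,j+1).$$

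The variance $v$ may be as small as about $1/m$, so it matters that this error is relative to $v$.

### 3.2 Estimating the Smoothed Metric

The subroutine $\mathrm{EST}(G,V)$ first finds a basis of $V$ in which $\hat J_j$ is balanced. Start with a $G$-orthonormal basis $S$. Let $Y$ be $\hat J_j[S]$ flattened to an $r\times r^{j-1}$ matrix, and let
$$\Gamma=j\left(YY^\top/\|Y\|_F^2-I/r\right).$$
While $\|\Gamma\|_F>1/L$, and at most $L^3$ times, replace $S$ by $S\exp(-\Gamma/(2j^2))$ and recompute $\Gamma$. Then define $\tilde M$ by
$$|u|_{\tilde M}^2=\frac{\|\hat J_{j+1}(u,\cdot)[S]\|_F^2}{(1+2j/r)\,\|\hat J_j[S]\|_F^2},\tag{3}$$
and return $\hat M=e^{(2j+6)\delta}\tilde M+L^{-15}G$.

The next lemma shows that a balanced basis is nearly a multiple of an $M$-orthonormal one.

**Lemma 6.** *Let $H_l$ be the $l$th derivative at $0$ of a Gaussian process on $\mathbb R^r$ with kernel $k_I$. Let $\mu=\mathbb E|\xi|^{2j}$ for $\xi\sim N(0,I_r)$. With probability $1-O(L^{-1/3})$:*

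*(a) the quantities $\|H_j\|_F^2/\mu$ and $\|H_{j+1}(u,\cdot)\|_F^2/((1+2j/r)\mu)$ lie in $[e^{-\delta},e^\delta]$ for all unit $u$;*

*(b) $\|H_j[e^{\Theta/2}]\|_F^2\ge(1+r^{-9})\|H_j\|_F^2$ for all symmetric traceless $\Theta$ with $\|\Theta\|_{op}=\delta$.*

Let the columns of $U$ be orthonormal eigenvectors for the top $r$ eigenvalues of $A$. Call $V$ *transversal* if $|U^\top e|\ge|e|/L$ for all $e\in V$.

**Lemma 7.** *The subspace $V$ is transversal with probability $1-O(L^{-1/3})$. For each fixed transversal $V$ and fixed admissible $G$, with probability $1-O(L^{-1/3})$ over $f$ and batch 1,*
$$M\preceq\mathrm{EST}(G,V)\preceq e^{C\delta}M+L^{-14}G.\tag{4}$$

### 3.3 Narrowing the Window

Call $(\omega_1,\dots,\omega_\nu)$ *typical* for $G$ if $W=\nu^{-1}\sum_i\omega_i\omega_i^\top$ satisfies
$$0.9M-L\beta G\preceq W\preceq1.1M+L\beta G.\tag{5}$$

**Lemma 8.** *For admissible $G$, independent draws from $N(0,M+\beta G)$ are typical with probability at least $1/2$. If all $K$ tuples in a run are typical, then all its windows are admissible, and the last satisfies $A\preceq3G$. If (4) also holds at that last window, then $\hat A+\beta I$ covers $A$.*

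Lemma 7 cannot be applied directly to a run, because its windows depend on $f$. Fresh examples would not help, since there is only one target. We compare with an ideal run instead.

**Theorem 2.** *Under (1), the list contains a matrix covering $A$ with probability $1-O(L^{-1/4})$.*

*Proof.* Fix a transversal $V$. An *ideal run* draws each tuple from $N(0,M_G+\beta G)^{\otimes\nu}$ conditioned on being typical. Its windows are admissible and independent of $f$ and the examples. Call a sequence of typical tuples *good* if (4) holds at all its $K+1$ windows. By Lemma 8, a good sequence yields a covering matrix.

By Lemma 7, an ideal run fails to be good with probability $O(KL^{-1/3})=O(L^{-1/4})$. By Markov's inequality, for all $f$ and batch 1 outside a set of probability $O(L^{-1/4})$, the good sequences have ideal probability at least $1/2$. Fix such a target and batch.

Wherever (4) holds, the density of $N(0,\hat M+\beta G)$ is pointwise at least that of $N(0,M+\beta G)$ times
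$$\left(\frac{\det(M+\beta G)}{\det(\hat M+\beta G)}\right)^{1/2}\ge\exp(-Cr\delta-L^{-5}),$$
by Lemma 1. Conditioning increases each ideal density by a factor of at most $2$. Since $r^3\delta\le(\ln L)/r$, the actual density on good sequences is at least the ideal density times
$$\exp\big(-CK(1+(\ln L)/r)\big)\ge(mL)^{-C}.$$
Each actual run therefore succeeds with probability at least $(mL)^{-C}$. The probability that all $\lceil(mL)^{c_1}\rceil$ runs fail is below $1/L$. □

## 4 A Polynomial Overhead Is Necessary

Our *lattice assumption* is that no polynomial-time quantum algorithm solves worst-case GapSVP within a fixed polynomial factor, even for infinitely many dimensions. We use it only through the following result.

**Fact 1 ([2]).** *Fix $c'>0$. For a unit vector $v\in\mathbb R^d$, let $\mathcal P_v$ have density proportional to*
$$e^{-|x|^2/2}\sum_{k\in\mathbb Z}\exp\big(-\pi d^{2c'}(k-\sqrt d\,v^\top x)^2\big).$$
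*Under the lattice assumption, for uniformly random $v$, no polynomial-time algorithm distinguishes samples of $\mathcal P_v$ from samples of $N(0,I_d)$ with inverse-polynomial advantage.*

This is the hardness of homogeneous continuous LWE with frequency $\sqrt{2\pi d}$ and noise $d^{-c'}$, rescaled to unit variance.

**Theorem 3.** *Fix integers $p\ge10$ and $q\ge2$. Let $n=d^p$, $N=n^q$, $\sigma=n$, and $A=N^2ww^\top$, where $w\sim N(0,I/n)$ is hidden. As $d\to\infty$:*

*(a) the posterior mean of $f$ has risk $o(1)$ after $\lceil N\sigma^2\ln^6n\rceil$ examples;*

*(b) under the lattice assumption, every polynomial-time predictor has risk at least $1-o(1)$ after $\ell=\lfloor N\sigma^2n^{1/2-4/p}\rfloor$ examples.*

The oracle does at least as well as the posterior mean in (a). So the exponent of $n$ in Theorem 1 cannot be below $1/2$, even for constant $\epsilon$.

**Corollary 2.** *Under the lattice assumption, no polynomial-time algorithm approximates the posterior mean in these models to root-mean-square error $1/2$. Nor, for any fixed $\alpha>0$, does any have expected cumulative square loss within $\mathrm{poly}(n,\sigma)\,\ell^{1-\alpha}$ of that of the posterior mean in all these models.*

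*Proof.* Such an approximation would have risk at most $1/4+o(1)$. For the second claim, stop the algorithm at a uniformly random trial. By Theorem 3, its expected regret is at least $(1-o(1))\ell$. This exceeds the proposed bound when $q$ is large. □

The proof of (b) writes the law of an outcome as a mixture of laws that are almost periodic in $w^\top x$. It then replaces the patterns by indistinguishable ones, on which exponentially many choices of $w$ agree modulo the period. The nonperiodic remainder carries too little information to choose among them.

Three questions remain open: the exact exponent of the overhead, a lower bound at constant noise, and an algorithm for a full metric under arbitrary pattern distributions.

## A Additional Proofs

*Proof (of Lemma 2).* Fix $m$ patterns with Gram matrix $\mathbf K$, and let $u_i$ be the vector of values of the $i$th normalized eigenfunction on them. The outcomes explain variance $\lambda_i\pi_i$ of the $i$th coefficient of $f$, where
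$$\pi_i=\lambda_iu_i^\top(\mathbf K+\sigma^2I)^+u_i\in[0,1].$$
Since $\operatorname{tr}\mathbf K=m$, concavity gives $\sum_i\pi_i=\operatorname{tr}\mathbf K(\mathbf K+\sigma^2I)^+\le m/(1+\sigma^2)$. Hence $1-\mathcal R_A(m)\le1-\mathcal T+\epsilon$. For (1), use
$$\det(I+4A)^{-1/2}=\mathbb E\,k_A(x,x')^2=\sum_i\lambda_i^2\ge\tau(1-\mathcal T).\qquad□$$

*Proof (of Lemma 3).* Let $f_\tau$ be the projection of $f$ on the eigenfunctions with $\lambda_i\ge\tau$. Then $\mathbb E\|f-f_\tau\|^2=\mathcal T$, $\mathbb E\|f_\tau\|_A^2\le1/\tau$, and $\mathbb Ef_\tau(x)^2\le1$ for every $x$. Put $h^*=e^{-\beta|x|^2/2}f_\tau$, so that $\mathbb E\|h^*-f_\tau\|^2\le\beta^2n^2$.

The product theorem of [1] gives $\|h^*\|_{A+\beta I}\le\|f_\tau\|_A$. If $B$ covers $A$, the spectral density of $k_{A+\beta I}$ is at most $L^{c_1/2}$ times that of $k_B$. Hence $\|h^*\|_B^2\le L^{c_1/2}\|f_\tau\|_A^2$.

With $e_t=y_t-h_t(x_t)$ and $e_t^*=y_t-h^*(x_t)$, the LMS argument of [4] gives
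$$\|h_t-h^*\|_B^2-\|h_{t+1}-h^*\|_B^2=2\theta e_t(e_t-e_t^*)-\theta^2e_t^2\ge\theta\left(e_t^2-\frac{(e_t^*)^2}{1-\theta}\right).$$
Sum over $t$ and average over batch 2. By convexity, the expected squared error before clipping is at most
$$\frac{\|h^*-f\|^2+\theta\sigma^2}{1-\theta}+\frac{L^{c_1/2}\|f_\tau\|_A^2}{\theta T}.$$
This does not depend on $B$, and its expectation is at most $\mathcal T+C\epsilon$. Finally,
$$\|\mathrm{clip}\,h-f\|\le\|h-f\|+\|\mathrm{clip}f-f\|,\tag{6}$$
and $\mathbb E\|\mathrm{clip}f-f\|^2\le3\epsilon^2$. □

*Proof (of Lemma 4).* The selection minimizes the empirical mean of $h(x)^2-2yh(x)$. Its conditional expectation is $\|h-f\|^2-\|f\|^2$, and its absolute value is at most $b^2+2b|y|$. Symmetrize, apply the finite-class Rademacher bound, and use $\mathbb Ey^2=1+\sigma^2$. □

*Proof (of Lemma 5).* Take the minimizer $u=a+b$ in (2). Then $|b|\le|b|_G\le\sqrt2|u|_M$ and $|a|_A\le|u|_M$. Since $G\preceq2I+4LA$,
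$$|u|_G\le|b|_G+\sqrt2|a|+2\sqrt L|a|_A\le\sqrt2|u|+C\sqrt L|u|_M.$$
This proves the first claim.

Put $Q=2G-I$ and $P=(1+1/n)I+4L^{1/r}A$. We have $\varphi_G^2/\varphi_I=\det G\,(\det Q)^{-1/2}\varphi_Q$. The entries of $(\nabla^l\varphi_G)[G^{-1/2}]/\varphi_G$ are Hermite polynomials in $G^{1/2}x$, whose covariance under $\varphi_Q$ is at most $I$. So the mean squared error divided by $v$ is at most
$$\frac{Cn^l(1+\sigma^2)}{T}\left(\frac{\det G\,\det(G+2A)}{\det Q}\right)^{1/2}.$$
Now $G+2A\preceq(P+Q)/2$ and $P,Q\succeq G$. Therefore
$$\det(G+2A)\le\det P\,\det Q\,\det\frac{P^{-1}+Q^{-1}}2\le\frac{\det P\,\det Q}{\det G}.$$
Lemma 1 and (1) give $\det P\le8L/(\epsilon\tau)^2$. The bound is thus at most $Cn^l\sqrt L\,m/(\epsilon^2T)\le Lm/T$. □

*Proof (of Lemma 6).* For a symmetric tensor $Q$, the spectral representation gives
$$\mathbb E\langle H_l,Q\rangle^2=\mathbb E\langle Q,\xi^{\otimes l}\rangle^2.$$
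By Wick's formula, this is $l!\|Q\|_F^2$ plus nonnegative multiples of the squared norms of the partial traces of $Q$. A $k$-fold trace has squared norm at most $r^k\|Q\|_F^2$. So, on symmetric tensors,
$$I\preceq\operatorname{Cov}(H_l)\preceq Cr^{l/2}I.\tag{7}$$
Both quantities in (a) have mean $1$. For $X=e^\Theta$, Jensen's inequality on the sphere gives
$$\mathbb E\|H_j[X^{1/2}]\|_F^2=\mathbb E(\xi^\top X\xi)^j\ge(\operatorname{tr}X/r)^j\mu.\tag{8}$$
The form $\|H_j[X^{1/2}]\|_F^2=\langle H_j,X^{\otimes j}H_j\rangle$ is monotone in $X$.

*Case 1: $r^6\ge\ln L$.* Here $r$ is large and $\delta=r^{-4}$. For $\Theta$ as in (b), $\operatorname{tr}e^\Theta\ge r+\delta^2/3$. Thus (8) is at least $(1+20r^{-9})\mu$ when $j\ge60$.

Each quadratic form in the lemma has mean at least $r^j$. By (7), it is a weighted sum of squared standard normals with weights at most $Cr^{(j+1)/2}$. Bernstein's inequality bounds the probability of relative deviation $r^{-10}$ by $2\exp(-r^9/C)$.

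Apply this on a $1/4$-net of the unit sphere and on an $r^{-11}$-net of the matrices $X$. There are at most $\exp(Cr^2\ln r)$ points, so the total failure probability is below $1/L$. The first net controls the quadratic form in $u$ to relative error $2r^{-10}$, which gives (a). Every $X$ dominates $1-3r^{-11}$ times a point of the second net, which gives (b).

*Case 2: $r^6<\ln L$.* Now $\delta/r>(\ln L)^{1/6}$. With probability $1-O(1/L)$, the numbers $\|H_j\|_F^2$, $\|H_{j+1}\|_F^2$ and $(1+2j)\mu$ are at most $(\ln L)^C\le e^{\delta/(4r)}$. This gives the upper bounds in (a). For the lower bounds, it suffices that both squared norms in (a) are at least $e^{-3\delta/4}$.

Suppose a positive semidefinite form $\mathcal Q$ on symmetric tensors has $D$ eigenvalues at least $a$. By (7), the corresponding coordinates of $H_l$ have joint density at most $(2\pi)^{-D/2}$, so
$$\Pr[\mathcal Q(H_l)\le az]\le z^{D/2}.\tag{9}$$
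For $r=1$, this proves (a), and (b) is vacuous.

For $r\ge2$, let $D$ count the monomials of degree $j/2-1$ in $\lfloor r/2\rfloor+1$ variables. Choose $j$ so that $D\ge20r^5$ for all $r\ge2$. Both $\|H_j\|_F^2$ and, for fixed $u$, $\|H_{j+1}(u,\cdot)\|_F^2$ have at least $D$ eigenvalues of size at least $1/(j+1)$. By (9), each is below $e^{-\delta/2}$ with probability at most $e^{-D\delta/5}$. Take a union bound over an $e^{-\delta}$-net of the sphere, which has at most $e^{2r\delta}$ points. The upper bound on $\|H_{j+1}\|_F$ extends the result to all $u$, proving (a).

For (b), the largest eigenvalue $\theta_1$ of $\Theta$ is at least $\delta/r$. Since the trace is zero, more than $r/2$ eigenvalues are at least $-\theta_1$. In an eigenbasis, multiply $z_1^{j/2+1}$ by the monomials of degree $j/2-1$ in these coordinates. This exhibits $D$ eigenvalues of $X^{\otimes j}$ of size at least $e^{2\delta/r}$. By (9), the form is below $e^{\delta/r}$ with probability at most $e^{-10r^4\delta}$.

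An $e^{-\delta}/2$-net of the matrices $X$ has at most $e^{3r^2\delta}$ points, and each $X$ dominates half of a net point. Since $r^4\delta=\ln L$, with probability $1-O(1/L)$ the form is everywhere at least $2^{-j}e^{\delta/r}\ge2\|H_j\|_F^2$. □

*Proof (of Lemma 7).* Let $E$ be the Gaussian matrix spanning $V$. The distance of each column of $U^\top E$ from the span of the others is the modulus of a standard normal. So the least singular value of $U^\top E$ is below $L^{-1/2}$ with probability at most $r^{3/2}L^{-1/2}$. Also $\Pr[\|E\|_F>L^{1/2}]\le n^2/L$. This proves the first claim.

*Geometry.* Let $\Pi$ be the $M$-orthogonal projection on $V$. We have $M\succeq M_I\succeq(\eta/3)UU^\top$. For each $u$ there is $e\in V$ with $U^\top e=U^\top u$ and $|e|\le L|u|$. With Lemma 5, these facts give
$$|e|_G^2\le L^4\eta^{-1}|e|_M^2\quad(e\in V),\qquad |u-\Pi u|_M\le2L\sqrt\eta\,|u|.\tag{10}$$

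Fix an $M$-orthonormal basis $S^*$ of $V$. The tensors $H_l=v^{-1/2}J_l[S^*]$ have the laws in Lemma 6; assume its conclusions. By Markov's inequality, Lemma 5, (10) and the choice of $c_2$, with probability $1-O(1/L)$ we also have, for all $u$,
$$\|(\hat J_j-J_j)[S^*]\|_F\le\sqrt{v\eta},\qquad \|(\hat J_{j+1}-J_{j+1})(u,\cdot)[S^*]\|_F\le\sqrt{v\eta}\,|u|_G,\tag{11}$$
$$\|J_{j+1}(u,\cdot)[S^*]\|_F\le L\sqrt v\,|u|_M.\tag{12}$$
For (12), represent the smoothed process as $\sqrt v\,\phi(M^{1/2}x)$, where $\phi$ has kernel $k_I$ on $\mathbb R^n$, and use $\mathbb E\|\nabla^{j+1}\phi(0)\|_F^2\le Cn^{j+1}$.

*Descent.* For any basis $S$ and symmetric traceless $\Theta$, the function $s\mapsto\ln\|\hat J_j[Se^{s\Theta/2}]\|_F^2$ is the logarithm of a sum of exponentials. It is convex, has slope $\operatorname{tr}(\Gamma\Theta)$ at $0$, and has first and second derivatives bounded by $j\|\Theta\|_{op}$ and $j^2\|\Theta\|_{op}^2$. Each step therefore lowers the objective by at least $1/(2j^2L^2)$.

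Write $S=aS^*e^{\Theta/2}O$, with $a>0$, $\Theta$ symmetric traceless and $O$ orthogonal. The steps preserve $a$. Up to a constant, the objective is $\Psi(\Theta)=\ln\|\hat J_j[S^*e^{\Theta/2}]\|_F^2$. Since $e^\delta\le L$, Lemma 6 and (11) give
$$\Psi(\Theta)\ge\Psi(0)+r^{-9}/2\qquad\text{whenever }\|\Theta\|_{op}=\delta.$$
By convexity along rays, $\Psi\ge\Psi(0)-j\delta$ everywhere. Initially $\|\Theta\|_{op}\le\ln(L^4/\eta)$ by (10), so descent stops in fewer than $L^3$ steps.

At that point $\|\Theta\|_{op}\le\delta$. Otherwise the slope along the ray, in units of operator norm, would be at least $r^{-9}/(2\delta)$, whereas it is at most $\sqrt r\|\Gamma\|_F\le\sqrt r/L$.

*The estimate.* Replacing $S$ by $S^*$ consequently changes (3) by a factor in $[e^{-2j\delta},e^{2j\delta}]$. Split $u=\Pi u+(u-\Pi u)$. Apply Lemma 6(a) to the first part, (10) and (12) to the second, and (11) to the sampling error. This gives
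$$|u|_{\tilde M}\le e^{(j+2)\delta}|u|_M+L^C\sqrt\eta\,|u|_G,$$
and the same inequality with $M$ and $\tilde M$ exchanged. Square both using $(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$. Since $1/\delta\le L$, the choice of $c_1$ yields (4). □

*Proof (of Lemma 8).* Write $M=M'+M''$, where $M'\succeq0$ has rank at most $r$ and $0\preceq M''\preceq\eta G$. Split each draw into parts with covariances $M'$ and $M''+\beta G$, and let $W'$ and $W''$ be their empirical second moments.

After whitening, the expected squared Frobenius error of $W'$ is at most $r(r+1)/\nu$. So $0.99M'\preceq W'\preceq1.01M'$ with probability at least $4/5$. Markov's inequality for $\operatorname{tr}(G^{-1}W'')$ gives $W''\preceq8n\beta G$ with probability at least $3/4$. Since $\big||u|_W-|u|_{W'}\big|\le|u|_{W''}$, these two events imply (5).

Let $G'=I+3L^{1/r}W$. The upper bound in (5) and $M\preceq A$ show that $G'$ is admissible. The lower bound and Lemma 5 give
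$$G'\succeq I+2.7L^{1/r}M-CL^3\beta(I+M)\succeq2.4L^{1/r}M.$$
If $A\preceq\lambda G$, then $M\succeq A/(1+2\lambda)$. Hence $A\preceq\lambda'G'$ with
$$\lambda'-2.5\le\frac{\max(\lambda-2.5,\,0)}{1.2L^{1/r}}.$$
Initially $\lambda\le m^2L/2$ by (1). After $K$ rounds, $A\preceq3G$, and so $A\preceq7M$ and $M\preceq\frac37G$.

We claim that (4) now implies
$$A\preceq\hat A\preceq L^{C/r}A+100L^{-14}G.$$
For $r\le\ln L$, this follows from $7e^{C\delta}\le L^{C/r}$. For $r>\ln L$, use coordinates in which $G=I$. Then $A=\psi(M)$ and $\hat A=\psi(\hat M)$, where $\psi(z)=z/(1-2z)$ is operator monotone. Here $\delta=r^{-4}$ is small, so the matrices in (4) have spectra in $[0,0.45]$. On this interval $\psi'\le100$ and $z\psi'\le10\psi$, which proves the claim.

Admissibility now gives $\hat A\preceq L^{C/r}A+L^{-13}I$. By Lemma 1, $\hat A+\beta I$ covers $A$. □

*Proof (of Theorem 1).* We show that the risk is at most $\mathcal T+C\epsilon$. If $1+\sigma^2>m/\epsilon$, then $\mathcal T=1$ and there is nothing to prove. Otherwise the last term of Lemma 4 is at most $\epsilon$.

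If $\mathcal T>1-\epsilon$, compare with the zero function. If not, Theorem 2 applies. Use Lemma 3 for the first covering matrix in the list, and use the zero function when there is none. The latter event contributes $O(L^{-1/8})$, since $\mathbb E\|f\|^4\le3$.

Lemma 2 and a rescaling of $\epsilon$ give the stated risk. There are $3T$ examples, polynomially many runs and steps, and only tensors of constant order. □

*Proof (of Corollary 1).* Write each eigenvalue of $A$ as $a_i=b_i/(1-b_i)^2$ with $0\le b_i<1$. The eigenvalues of $k_A$ are the products $\prod_i(1-b_i)b_i^{k_i}$ over integers $k_i\ge0$ [20, Sect. 4.3.1]. Thus
$$\Big(\sum_i\sqrt{\lambda_i}\Big)^2=\prod_i\left(\sqrt{1+4a_i}+2\sqrt{a_i}\right)\le D.$$
Taking $m=\lceil(1+\sigma^2)D/\epsilon\rceil$ gives $\mathcal T\le\sqrt{\tau D}\le\epsilon$. Apply the preceding proof and rescale $\epsilon$. □

*Proof (of Theorem 3).* Write $f(x)=g(w^\top x)$, where $g$ is independent of $w$ and has covariance $k(z,z')=e^{-N^2(z-z')^2/2}$. Put $b=\ln n$. Call $g$ *regular* if $|g|\le b$ and $|g'|\le Nb$ on $[-2b,2b]$. By Gaussian concentration, this fails with probability $n^{-\omega(1)}$.

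**Part (a).** Consider the functions $s(\hat w^\top x)$, where $\hat w$ ranges over an $N^{-2}$-net of the ball of radius $2$. Here $s$ vanishes outside $[-b,b]$, is constant on cells of width $1/(Nb^2)$, and takes values in $b^{-1}\mathbb Z\cap[-b,b]$. The logarithm of the size of this class is $O(Nb^3\ln b)$. For regular $g$ and $|w|\le2$, some member is within $O(1/b)$ of $f$ outside a set of patterns of probability $n^{-\omega(1)}$. Lemma 4 gives risk $o(1)$, and the posterior mean is at least as good.

**Part (b).** Suppose an efficient predictor has risk bounded below $1$ by a constant for infinitely many $d$. By (6), we may clip it at a large constant. Then $\mathbb E\langle h,f\rangle$ is at least a positive constant for those $d$. We show instead that every bounded efficient predictor has
$$\limsup\mathbb E\langle h,f\rangle\le0.\tag{13}$$

*Step 1: almost periodic outcomes.* Replace outcomes with $|y|>b\sigma$ by one special symbol. With probability $1-o(1)$, no outcome is affected. Let $\pi$ be this censored version of $N(0,1+\sigma^2)$, and let $\Lambda_y(a)$ be the density of censored $N(a,\sigma^2)$ relative to $\pi$. For $|a|\le b$,
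$$\Lambda_y(a)=1+O(b^2/\sigma),\qquad \Lambda_y'(a)=O(b/\sigma).$$
For the special symbol, this uses the bound $O(b)$ on the logarithmic derivative of the Gaussian tail near $b$.

Let $\chi:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-b,b]$, and supported on $[-2b,2b]$. Put $F_y(z)=\chi(z)(\Lambda_y(g(z))-1)$ for regular $g$, and $F_y=0$ otherwise. Then $\int F_y(z)\,\pi(dy)=0$.

Let $\gamma=\sqrt{dn}$, and draw a period $\rho=e^u/\gamma$ with $u$ uniform on $[0,1/d]$. Let $\kappa$ be the sum of the densities of $i\rho$ over nonzero integers $i$. Then $\kappa(s)$ equals $d/|s|$ times the number of integers in $[|s|\gamma e^{-1/d},|s|\gamma]$.

Set $\bar\kappa=d\gamma(1-e^{-1/d})\le\gamma$. We have $|\kappa(s)-\bar\kappa|\le d/|s|$, and $\kappa(s)=0$ for $|s|<1/\gamma$. Hence $\int(\kappa-\bar\kappa)^2\le4d^2\gamma$. Define
$$P_{\rho,y}(z)=\sum_{i\in\mathbb Z}F_y(z+i\rho)-\bar\kappa\int F_y(s)\,ds,\qquad R_y(z)=\int F_y(z+s)(\kappa(s)-\bar\kappa)\,ds.$$
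Both have $\pi$-mean zero and are uniformly $O(b^3\gamma/\sigma)=o(1)$. The first is $\rho$-periodic, with Lipschitz constant polynomial in $n$. Therefore
$$Q_\rho(dy\mid z)=\big(1+P_{\rho,y}(z)-R_y(z)\big)\,\pi(dy)$$
is a probability law. Since $\mathbb E_\rho P_{\rho,y}=F_y+R_y$, its average over $\rho$ is exactly the censored outcome law when $g$ is regular and $|z|\le b$.

Before censoring, Mehler's formula gives
$$\mathbb E_g\int(\Lambda_y(g(z))-1)(\Lambda_y(g(z'))-1)\,\pi(dy)=\sum_{i\ge1}\left(\frac{k(z,z')}{1+\sigma^2}\right)^i\le\frac{k(z,z')}{\sigma^2}.$$
Censoring acts as a conditional expectation, so it cannot increase the mean square of $R_y$. Neither can setting $R_y=0$ for irregular $g$. Young's convolution inequality gives, for every $z$,
$$\mathbb E_g\int R_y(z)^2\,\pi(dy)\le\frac{Cd^2\gamma}{N\sigma^2}.\tag{14}$$

*Step 2: changing the patterns.* Consider the following experiment, which uses $n/d$ sources of vectors in $\mathbb R^d$.

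1. Draw $w$ and $g$.
2. For each trial, draw a fresh $u$ and the corresponding $\rho_t$. From each source take a vector $x'$, and accept $x''=e^ux'$ with probability $\exp(-(1-e^{-2u})|x''|^2/2)$, repeating until acceptance. Concatenate the accepted vectors to form $x_t$.
3. Draw $y_t$ from $Q_{\rho_t}(\cdot\mid w^\top x_t)$.
4. Train $h$ on these $\ell$ examples, reading the special symbol as $0$. Output $h(x)f(x)$ for a fresh $x\sim N(0,I)$.

With Gaussian sources, $x_t$ is standard Gaussian and independent of $\rho_t$. The experiment is then within total variation $o(1)$ of the true model.

Now use sources $\mathcal P_{v_1},\dots,\mathcal P_{v_{n/d}}$, with independent uniform $v_i$ and a large constant $c'$. For both kinds of source, acceptance has probability $\Omega(1)$. The experiment can be simulated in polynomial time to total variation $o(1)$, by sampling $g$ and computing the integrals on a polynomially fine grid. Its output has bounded second moment. Fact 1 and a hybrid argument over the sources show that its mean changes by $o(1)$. It therefore suffices to prove (13) for the new sources.

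*Step 3: little information about $w$.* Regard $v_i$ as a vector in the $i$th coordinate block. Write
$$w=w_a=w_0+n^{-1/2}\sum_ia_iv_i,\qquad a_i=\lfloor\sqrt n\,v_i^\top w\rfloor.$$
Let $Z$ consist of $g$, $w_0$, and all the $v_i$, $\rho_t$ and $x_t$. Given $Z$, the $a_i$ are independent shifted discrete Gaussians of width one. Each has atoms of mass at most $1/2$, so every value of $a$ has conditional probability at most $2^{-n/d}$.

Except with probability $n^{-\omega(1)}$, every accepted sample from source $i$ has $\sqrt d\,v_i^\top x'$ within $d^{1-c'}$ of an integer. Consequently $(w-w_0)^\top x_t$ is within $n^2d^{1-c'}$ of $\rho_t\mathbb Z$. By the choice of $c'$,
$$\mathbb E\int\big(P_{\rho_t,y}(w^\top x_t)-P_{\rho_t,y}(w_0^\top x_t)\big)^2\,\pi(dy)\le1/\ell.$$

Compare the outcome laws with $(1+P_{\rho_t,y}(w_0^\top x_t))\pi(dy)$, which depend only on $Z$. Relative entropy is at most $\chi^2$-divergence, and $w^\top x_t$ is independent of $g$. So (14) gives
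$$I(a;y_1,\dots,y_\ell\mid Z)\le C+\frac{C\ell d^2\gamma}{N\sigma^2}\le Cnd^{-3/2}=o(n/d).\tag{15}$$

*Step 4: a predictor correlates with few values of $a$.* Let $w_\perp$ be the component of $w_0$ orthogonal to all the $v_i$. Let $g_0$ be $g$ smoothed by $N(0,s_0^2)$, where $s_0=1/(4\sqrt n)$. Then $\mathbb Eg_0(z)^2\le4\sqrt n/N$. Write $\|\cdot\|_*$ for the norm of $L^2(N(0,4))$. With probability $1-o(1)$, $Z$ satisfies
$$|w_\perp|\ge1/2,\qquad\|g\|_*\le b,\qquad\|g_0\|_*\le n^{-1/2}.\tag{16}$$

Put $f_a(x)=g(w_a^\top x)$. Suppose (16) holds, $a\ne a'$, and $|w_a|,|w_{a'}|\le2$. The parallelogram spanned by $w_a$ and $w_{a'}$ has area at least $|w_\perp|/\sqrt n$. So the conditional standard deviation of $w_{a'}^\top x$ given $w_a^\top x$ is at least $s_0$. Integrating out an independent $N(0,s_0^2)$ component and applying Cauchy–Schwarz gives
$$\|f_a\|\le Cb,\qquad|\langle f_a,f_{a'}\rangle|\le C\|g\|_*\|g_0\|_*=o(1).$$

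Fix $\alpha>0$. Let $\mathcal A$ be the set of $a'$ with $|w_{a'}|\le2$ and $\langle h,f_{a'}\rangle\ge\alpha$; take it to be empty if (16) fails. Then
$$\alpha|\mathcal A|\le\|h\|\,\Big\|\sum_{a'\in\mathcal A}f_{a'}\Big\|\le\|h\|\left(Cb^2|\mathcal A|+o(|\mathcal A|^2)\right)^{1/2},$$
so $|\mathcal A|\le n$ for large $d$. Fano's inequality for lists and (15) give
$$\Pr[a\in\mathcal A]\le\frac{o(n/d)+\ln2}{\ln(2^{n/d}/n)}=o(1).$$
Also $|w|\le2$ with probability $1-o(1)$, and $\langle h,f\rangle$ has bounded second moment. Hence $\mathbb E\langle h,f\rangle\le\alpha+o(1)$. Since $\alpha$ is arbitrary, (13) follows. □
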